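# A Short Proof That Curves of Bounded Turn Can Be Learned from Line Crossings

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we give a short proof of the theorem of Kulkarni, Mitter, Tsitsiklis, and Zeitouni that plane curves of bounded turn and length are PAC learnable from their numbers of intersections with random lines. The learner divides the space of lines into cells, records the smallest label seen in each cell, and fits a curve to this table. The analysis consists of one geometric inequality and a union bound over the cells. The sample size improves from order $\epsilon^{-5}\ln(1/\epsilon)$ to order $\epsilon^{-2}\ln(1/\epsilon)$ and no longer involves the length.**

***Index Terms*— Crofton formula, curves, generalized samples, PAC learning, total curvature.**

## I. Introduction

THE NUMBER of times a random line crosses a curve is a classical source of information about its length. Kulkarni, Mitter, Tsitsiklis, and Zeitouni [10] showed that such counts suffice to learn the curve itself in the probably approximately correct (PAC) sense, provided its length and its turn (total absolute curvature) are bounded. This is the main result of their paper [10, Theorem 7]. We know of no other published proof.

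The argument in [10] proceeds through metric entropy. Several results from the theory of irregular curves of Alexandrov and Reshetnyak [1] are used to cut a curve into arcs of small turn and to compare each arc with its chord. The resulting polygon is rounded to a grid, and the grid polygons are counted. A uniform convergence theorem of Haussler [9] then converts the count into a sample size.

Here, we discretize the lines instead of the curves. If a line is moved slightly, it can lose a crossing only when it passes near an endpoint of the curve or near a point where the curve turns back relative to the line. The average number of such points is controlled by the turn. Hence, the crossing count is close in mean to its minimum over a small cell of lines, and the learner need only see one low label in each cell. The whole proof is Lemmas 1 and 2 and Theorem 2 below. It uses no cover of the concept class, no structure theory of curves, and no uniform convergence theorem. The only result quoted without proof is Crofton's formula, which [10] also quotes.

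The ingredients have precedents. Lemma 1 is the observation of Fáry [7] and Milnor [11] that turn counts the reversals of a random projection (see also [15]). The closest relative of Lemma 2 is an inequality of Cohen-Steiner and Edelsbrunner [4], sharpened by Fasy [8], which bounds the difference in length of two nearby curves in terms of their total curvatures. Richardson [13] studied the relation between total curvature and the crossing count. Estimation on the cells of a partition is standard [5], and the learning of functions of bounded variation was considered by Posner and Kulkarni [12]. Our contribution is to bound the cellwise minimum of the crossing count and to derive the learning theorem from that bound.

## II. PAC Learning from Line Crossings

Let $X=[-\frac12,\frac12]^2$, and write $u_\theta=(\cos\theta,\sin\theta)$. We identify the line $\{z: z\cdot u_\theta=r\}$ with the point $x=(\theta,r)$ of the strip $[0,\pi)\times\mathbb R$. The set $\tilde X$ of lines meeting $X$ has area $\int_0^\pi(|\cos\theta|+|\sin\theta|)\,d\theta=4$. The uniform distribution $P$ on $\tilde X$ is therefore $\frac14\,dr\,d\theta$. Expectation with respect to $P$ is denoted by $E$.

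A curve $c$ is a rectifiable path in $X$, parameterized by arc length. An *inscribed polygon* joins finitely many points of $c$ in order, with consecutive repetitions deleted. The length $\mathrm L(c)$ is the supremum of the lengths of the inscribed polygons.

**Definition 1:** *Turn:* The turn $\kappa(p)$ of a polygon $p$ is the sum of the angles, each in $[0,\pi]$, between successive edge vectors. The turn of a curve is the supremum of the turns of its inscribed polygons. The curves of turn at most $K$ and length at most $L$ form the class $C_{K,L}$.

Let $n_c(x)$ be the number of parameter values at which $c$ lies on the line $x$, so that $n_c=0$ outside $\tilde X$. The error criterion is
$$d_P(c,h)=E|n_c-n_h|.$$

**Definition 2:** *Learning from Line Crossings:* The learner receives $m$ independent lines $x_i$ with distribution $P$, together with the labels $n_c(x_i)$, and returns a curve $h\in C_{K,L}$. We say that $m$ samples *suffice for $(\epsilon,\delta)$ learning* if some learner achieves $d_P(c,h)<\epsilon$ with probability greater than $1-\delta$ for every target $c\in C_{K,L}$. Throughout, $\epsilon>0$ and $0<\delta<1$.

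Theorem 7 of [10] asserts that $C_{K,L}$ is learnable with sample size
$$m_0(\epsilon,\delta)=\frac{K^4L^2}{2\epsilon^4}\ln\left[\frac2\delta\left(\frac{2K^4L^2}{\epsilon^4}\right)^{1+\frac{K^2L}{2\epsilon}}\right].\tag{1}$$
Here $K,L>0$, and $\epsilon$ is sufficiently small, as in the approximation lemma on which that theorem rests [10, Lemma 6]. Some such restriction is necessary, since (1) tends to zero with $K$ while the class still contains every segment of length at most $L$. Our own bound will hold for all values of the parameters.

## III. Two Results from Stochastic Geometry

In this section, we record two classical facts. The first is Crofton's formula [14]; see [2] for general rectifiable curves.

**Theorem 1:** *Crofton:* For every rectifiable curve $c$ in $X$, the function $n_c$ is measurable and $E\,n_c=\frac12\mathrm L(c)$.

For the second, let $p$ be a polygon, and exclude the finitely many $\theta$ for which $u_\theta$ is perpendicular to an edge. A *run* of $p$ in direction $\theta$ is a maximal string of consecutive edges $e$ on which $e\cdot u_\theta$ has constant sign. Let $M(\theta)$ be the number of runs.

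**Lemma 1:** *Fáry and Milnor:* $\int_0^\pi M(\theta)\,d\theta=\kappa(p)+\pi$.

*Proof:* $M(\theta)-1$ counts the vertices at which the sign changes. If two successive edge vectors make an angle $\phi$, then the sign changes between them for a set of $\theta\in[0,\pi)$ of measure $\phi$. Summing over the vertices gives the result. □

## IV. Learning a Curve from the Smallest Label in Each Cell

### A. Crossing Counts on a Cell

Fix a positive integer $q$, and partition the strip $[0,\pi)\times\mathbb R$ into half-open squares of side $\pi/q$, which we call *cells*. Let $\underline n_c(x)$ be the least value of $n_c$ on the cell containing $x$. Then $0\le\underline n_c\le n_c$, and in particular $\underline n_c$ vanishes outside $\tilde X$.

**Lemma 2:** If $c$ has turn at most $K$, then
$$E(n_c-\underline n_c)<\frac{3(K+\pi)}{q}.$$

*Proof:* Every $z\in X$ has $|z|\le1/\sqrt2$. Hence, as $(\theta,r)$ ranges over a cell, the signed distance $z\cdot u_\theta-r$ varies by at most
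$$\eta=\Big(1+\frac1{\sqrt2}\Big)\frac\pi q<\frac6q.$$

Let $p$ be a polygon inscribed in $c$, and consider a run in direction $\theta$. The map $z\mapsto z\cdot u_\theta$ takes the run monotonically onto an interval $[a,b]$. If $a+\eta<r<b-\eta$, then the two ends of the run lie strictly on opposite sides of *every* line in the cell of $(\theta,r)$. By the intermediate value theorem, every such line meets $c$ at a parameter value strictly between those of the two ends.

Different runs give disjoint open parameter intervals. Thus, $\underline n_c(\theta,r)$ is at least the number of runs with $a+\eta<r<b-\eta$, and
$$\int\underline n_c(\theta,r)\,dr\ \ge\ \sum_{\text{runs}}(b-a-2\eta)\ =\ \sum_{\text{edges }e}|e\cdot u_\theta|-2\eta M(\theta).$$
We integrate over $\theta$, using $\int_0^\pi|e\cdot u_\theta|\,d\theta=2|e|$, Lemma 1, and $\kappa(p)\le K$, to obtain
$$4E\,\underline n_c\ge2\mathrm L(p)-2\eta(K+\pi).$$
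Taking the supremum over $p$ and applying Theorem 1 gives $E\,\underline n_c\ge E\,n_c-\eta(K+\pi)/2$. □

### B. The Learning Theorem

**Theorem 2:** Let $K,L\ge0$, and put $q=\lceil6(K+\pi)/\epsilon\rceil$. Then any
$$m\ge q^2\ln\frac{q^2}{\delta}$$
samples suffice for $(\epsilon,\delta)$ learning of $C_{K,L}$.

*Proof:* Call a cell *inner* if it is contained in $\tilde X$. On each inner cell that contains a sample line, let $g$ equal the smallest label seen in that cell. Put $g=0$ elsewhere. The learner returns any $h\in C_{K,L}$ with
$$E|n_h-g|<\epsilon/2,\tag{2}$$
or an arbitrary member of $C_{K,L}$ if there is none. By the triangle inequality, it is enough to show that the target $c$ itself satisfies (2) with probability greater than $1-\delta$.

Each inner cell $Q$ has probability $\pi^2/(4q^2)>2/q^2$, so there are fewer than $q^2$ of them. Let $\mu_Q$ be a median of $n_c$ on $Q$, meaning that each of the sets $\{n_c\le\mu_Q\}$ and $\{n_c\ge\mu_Q\}$ occupies at least half of $Q$. Then $Q\cap\{n_c\le\mu_Q\}$ has probability greater than $1/q^2$. By the union bound, the sample meets this set for every inner $Q$, except with probability less than
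$$q^2e^{-m/q^2}\le\delta.$$

Suppose that it does. On each inner cell $Q$, we then have $\underline n_c\le g\le\mu_Q$. Let $t\ge0$ be the constant value of $g-\underline n_c$ on $Q$. Where $n_c\ge\mu_Q$, which is on at least half of $Q$, we have $|n_c-g|=(n_c-\underline n_c)-t$. On the rest of $Q$, we have $|n_c-g|\le(n_c-\underline n_c)+t$. Hence
$$\int_Q|n_c-g|\,dP\le\int_Q(n_c-\underline n_c)\,dP.$$
Every other cell contains a line missing $X$, so $\underline n_c=0=g$ there, and the same inequality holds. Summing over the cells and using Lemma 2, we get $E|n_c-g|<3(K+\pi)/q\le\epsilon/2$. □

Like the learner constructed in [10], this one is told $\epsilon$. A single rule for all $\epsilon$ and $\delta$ is obtained as follows. Form the table $g_j$ with cells of side $\pi/j$ for each $j\le m$. Return a curve in $C_{K,L}$ satisfying $E|n_h-g_j|<3(K+\pi)/j$ for $j=1,\dots,J$, with $J$ as large as possible. If
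$$m\ge q^2\ln(q^3/\delta),\tag{3}$$
then $m\ge q$, and the proof above shows that $c$ satisfies the first $q$ conditions except with probability less than $q\cdot q^2e^{-m/q^2}\le\delta$. When it does, so does $h$, and $d_P(c,h)<\epsilon$.

### C. Connections with the Original Sample Size

With $N=K^2L/(2\epsilon)$ and $w=N/\epsilon$, formula (1) reads
$$m_0=2w^2\Big[\ln\frac2\delta+(1+N)\ln(8w^2)\Big].\tag{4}$$

**Corollary 1:** *Theorem 7 of* [10]: Let $K,L>0$. For all sufficiently small $\epsilon$ and all $\delta$, any $m\ge m_0(\epsilon,\delta)$ samples suffice for $(\epsilon,\delta)$ learning of $C_{K,L}$.

*Proof:* Let $\epsilon\le\min\{1,\,K^2L/(10(K+\pi))\}$. Then $N\ge1$ and $q\le7(K+\pi)/\epsilon\le7w/5$. Thus $q^2\le2w^2$ and $q^3\le(8w^2)^{1+N}$, so (4) is at least the right side of (3). □

This completes the proof of the theorem. One may still ask how large $\epsilon$ can be in the particular formula (1). The cover used in [10] consists of polygons with at most $N$ sides, so that construction requires $N\ge1$. For completeness, we show that (1) holds all the way to this limit when $\epsilon\le1/8$. The argument is independent of Sections IV-A and IV-B and is not needed for Corollary 1. It borrows the idea of subdividing by turn and passing to a grid from [10], and combines it with one-sided bracketing (cf. [6]) and the usual bound for consistent hypotheses [3].

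**Proposition 1:** If $N\ge\max\{1,8\epsilon\}$, then any $m\ge m_0(\epsilon,\delta)$ samples suffice for $(\epsilon,\delta)$ learning of $C_{K,L}$.

*Proof:* Among the curves in $C_{K,L}$ that reproduce all the labels, return one, $h$, whose length is less than $\epsilon/4$ below the supremum. Then $\mathrm L(h)>\mathrm L(c)-\epsilon/4$, and Theorem 1 gives
$$d_P(c,h)=2E(n_h-n_c)^++E(n_c-n_h)<2E(n_h-n_c)^++\epsilon/8.\tag{5}$$

Put $k=\lfloor N\rfloor$ and $s=\lceil32k/\epsilon\rceil$, and divide $X$ into $s^2$ equal closed squares. For each sequence $S_0,\dots,S_k$ of these squares, let $f(x)$ count the $j$ for which $x$ strictly separates $S_{j-1}$ from $S_j$. The probability that some $f$ with $P(f>n_c)>\epsilon/(8k)$ satisfies $f\le n_c$ on the whole sample is at most $s^{2(k+1)}e^{-m\epsilon/(8k)}$. This is less than $\delta$, because $w\ge8$ gives $s\le8w^2$ and, by (4),
$$\frac{m\epsilon}{8k}\ge\frac{m_0}{8w}\ge2\ln\frac2\delta+2(k+1)\ln s.$$
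Assume from now on that there is no such $f$.

Take a polygon inscribed in $h$. Divide $[0,K]$ into $k$ equal intervals, and group the edges according to the interval containing the turn accumulated before them. Each group is a string of consecutive edges whose directions lie within $K/(2k)$ of a common direction. Projecting on that direction and using $\cos t\ge1-t^2/2$, we see that replacing every group by its chord loses total length at most $K^2L/(8k^2)=\epsilon N/(4k^2)<\epsilon/2$. Starting from a sufficiently long inscribed polygon, we obtain points $v_0,\dots,v_k$ in order on $h$, possibly repeated, with
$$\sum_j|v_j-v_{j-1}|\ge\mathrm L(h)-\epsilon/2.$$

Choose squares $S_j\ni v_j$, and let $f$ be the corresponding function. Then $f\le n_h$ everywhere by the intermediate value theorem. In particular, $f\le n_c$ on the sample, so $P(f>n_c)\le\epsilon/(8k)$. A line that meets the segment $v_{j-1}v_j$ and misses both $S_{j-1}$ and $S_j$ separates these squares. The segment is met with probability $\frac12|v_j-v_{j-1}|$ and each square with probability $1/s$. Therefore $E(n_h-f)\le\epsilon/4+2k/s\le5\epsilon/16$, and
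$$E(n_h-n_c)^+\le E(n_h-f)+k\,P(f>n_c)\le7\epsilon/16.$$
By (5), $d_P(c,h)<\epsilon$. □

For $N<\max\{1,8\epsilon\}$, we make no claim about formula (1). Theorem 2 supplies a sample size in that range as well.

## V. Discussion

We derived the learnability of curves of bounded turn from one property of the target: its crossing count is close in mean to the cellwise minimum of that count. The probabilistic step in Theorem 2 concerns the target alone, which is why competing curves never have to be counted. The labels may be unbounded, but the median argument makes their size irrelevant.

The sample size in Theorem 2 is polynomial in $K$, $1/\epsilon$, and $\ln(1/\delta)$, and it does not involve $L$. The proof applies unchanged to any family of curves of turn at most $K$, such as segments or closed convex curves, and it returns a member of that family. By Theorem 1, $d_P(c,h)<\epsilon$ implies $|\mathrm L(c)-\mathrm L(h)|<2\epsilon$, so the length is also learned uniformly over the class.

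We have not determined the best exponent of $1/\epsilon$. In addition, although the table $g$ is computed in one pass through the data, we have not given an efficient way to find a curve satisfying (2). The question of a polynomial time algorithm, raised in [10], is therefore not settled here.
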